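\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{A\!}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\avg}{\bar{\theta}}
\newcommand{\DSGD}{\textsf{DSGD}}

\title{\bf A Short Proof of the Accelerated Rate of Decentralized SGD\\
under Data Homogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Li and Wai that the
decentralized stochastic gradient (\DSGD) algorithm has a reduced transient
time on smooth, possibly non-convex problems whose local Hessians are
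Lipschitz and close to one another. The original proof derives separate
recursions for the second and fourth moments of the consensus error, and
solves them under a slow variation condition on the step sizes. We keep the
consensus error at the first power, where it obeys one linear inequality on
every sample path. The triangle and H\"older inequalities then bound both
moments, summed over time. This yields the theorem with smaller constants for
every step size sequence with supremum below $\rho/L$, where $\rho$ is the
spectral gap and $L$ is the smoothness constant.
\end{abstract}

\section{Introduction}
Suppose that $n$ agents on a network wish to solve
\begin{equation}\label{eq:opt}
\min_{\theta\in\RR^d} f(\theta):=\frac1n\sum_{i=1}^n f_i(\theta),
\qquad f_i(\theta)=\EE_{z\sim{\sf B}_i}[\ell(\theta;z)],
\end{equation}
where agent $i$ can sample from the distribution ${\sf B}_i$, and each $f_i$
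is smooth but need not be convex. In the decentralized stochastic gradient
(\DSGD) algorithm \cite{ram}, every agent averages with its neighbors and
takes a local stochastic gradient step. After a \emph{transient time}, its
rate matches that of centralized SGD with minibatch size $n$ \cite{lian}.

Li and Wai \cite[Theorem 2]{lw22} showed that this time is shorter when the
Hessians $\nabla^2f_i$ are Lipschitz and nearly equal. Their idea is that the
bias of the averaged gradient is then essentially quadratic in the consensus
error. Most of their proof is spent on the moments of that error. It takes one
recursion for the second moment, a longer one for the fourth, and an auxiliary
lemma on slowly varying step sizes to solve them. The journal version
\cite[Theorem 1]{lw25} builds on the same idea and allows unequal initial
points, with steps limited to $\rho/(10Ln^{1/4})$.

Similar calculations appear elsewhere. Fourth moment recursions are derived in
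\cite{vlaski} for diffusion and in \cite{patel} for local SGD, where Lipschitz
Hessians had earlier been exploited in \cite{yuanma}. Slowly varying steps are
used to solve the consensus recursion in \cite[Lemma 14]{koloskova}. Among
recent works, \cite{takezawa} sharpens the dependence on the topology under
first order smoothness, and \cite{versini} expands the bias and variance of
\DSGD\ for strongly convex problems. These two works address settings
different from that of \cite{lw22}. We ask:
\begin{center}
\emph{Can the accelerated rate be proved without expanding any power of the
consensus recursion?}
\end{center}
It can. The contributions of this paper are as follows.
\begin{itemize}
\item We replace the two moment lemmas and the auxiliary lemma of \cite{lw22}
by one estimate. Its proof applies the triangle inequality over the agents,
over the randomness and over time, and ends with H\"older's inequality.
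\item The resulting bound implies \cite[Theorem 2]{lw22} with smaller
constants. Its only step size condition is $L\sup_t\gamma_t<\rho$, which
involves neither $n$ nor the ratios of successive steps.
\end{itemize}

The ingredients are known. The Hessian cancellation is due to Li and Wai
\cite{lw22}, and the descent step is the standard one \cite{ghadimi,lian}.
Unsquared consensus estimates are classical \cite{ram}. In convex settings,
\cite{kluger} centers the gradients as we do and uses the triangle inequality
in $L^2$, and \cite{lileiwu} uses Minkowski's inequality for moments of \DSGD.
Taking the norm of an entire error sequence is the small gain method, used for
gradient tracking in \cite{nos}; the instance needed here is also a case of
Young's convolution inequality. Our contribution is to combine these tools so
that the sums in the theorem are bounded directly.

\medskip\noindent{\bf Notations:}
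We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_q$ for the
$\ell_q$ norm of a vector, and $\one\in\RR^n$ for the vector of ones. For
$X\in\RR^{n\times d}$, the norm $|X|:=\|X\|_F/\sqrt n$ is the root mean square
of the row lengths. The matrix $P:=I-\one\one^\top/n$ is an orthogonal
projection. We assume that $f^\star:=\inf f>-\infty$.

\section{Problem Statement and Assumptions}
Given a mixing matrix $W\in\RR^{n\times n}$, deterministic initial points
$\theta_i^0$ and deterministic step sizes $\gamma_t>0$, \DSGD\ performs the
updates
\begin{equation}\label{eq:dsgd}
\theta_i^{t+1}=\sum_{j=1}^nW_{ij}\theta_j^t
-\gamma_{t+1}\nabla\ell(\theta_i^t;z_i^{t+1}),\qquad i=1,\dots,n,\quad t\ge0.
\end{equation}
The samples $z_i^{t+1}\sim{\sf B}_i$ are independent across agents and
iterations, and $\EE_t$ denotes expectation given the samples up to time $t$.
The assumptions below are those of \cite{lw22}, in the same order. They are
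imposed for all $i$ and all $\theta,\theta'\in\RR^d$.

\begin{assumption}\label{a:graph}
$W\one=W^\top\one=\one$, and $\|PWP\|\le1-\rho$ for some $\rho\in(0,1]$.
\end{assumption}
\noindent In \cite{lw22} this is written as $\|U^\top WU\|\le1-\rho$, where
$U\in\RR^{n\times(n-1)}$ and $UU^\top=P$. The two forms agree because such a
$U$ has orthonormal columns.

\begin{assumption}\label{a:smooth}
$\|\nabla f_i(\theta')-\nabla f_i(\theta)\|\le L\|\theta'-\theta\|$.
\end{assumption}
\begin{assumption}\label{a:var}
$\EE_{z\sim{\sf B}_i}[\nabla\ell(\theta;z)]=\nabla f_i(\theta)$ and
$\EE_{z\sim{\sf B}_i}\|\nabla\ell(\theta;z)-\nabla f_i(\theta)\|^2\le\sigma^2$.
\end{assumption}
\begin{assumption}\label{a:het}
$\|\nabla f_i(\theta)-\nabla f(\theta)\|\le\varsigma$.
\end{assumption}
\noindent The acceleration comes from the higher order analogues of these
conditions.
\begin{assumption}\label{a:hsmooth}
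$f_i$ is twice differentiable and
$\|\nabla^2f_i(\theta')-\nabla^2f_i(\theta)\|\le L_H\|\theta'-\theta\|$.
\end{assumption}
\begin{assumption}\label{a:hhet}
$\|\nabla^2f_i(\theta)-\nabla^2f(\theta)\|\le\varsigma_H$.
\end{assumption}
\begin{assumption}\label{a:four}
$\EE_{z\sim{\sf B}_i}\|\nabla\ell(\theta;z)-\nabla f_i(\theta)\|^4
\le\bar\sigma^4$.
\end{assumption}
\noindent The paper \cite{lw22} takes $\bar\sigma=\sigma$. As in \cite{lw25},
we allow the two constants to differ.

\subsection{Convergence of \DSGD: The Known Result}
For a horizon $T\ge1$, put
\[
\avg^t:=\frac1n\sum_{i=1}^n\theta_i^t,\qquad
{\sf D}:=f(\avg^0)-f^\star,\qquad
S_k:=\sum_{t=0}^{T-1}\gamma_{t+1}^k,\qquad
\gamma_{\max}:=\sup_{t\ge1}\gamma_t .
\]
The statement to be reproved is the following.

\begin{theorem}[Li and Wai {\cite[Theorem 2]{lw22}}]\label{thm:lw}
Assume A\ref{a:graph}--A\ref{a:four} with $\bar\sigma=\sigma$, and let
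$\theta_1^0=\dots=\theta_n^0$. Suppose that for some $b>0$ and all $t\ge1$,
\[
\gamma_{\max}\le\min\Bigg\{\frac{\rho}{9L},\
\sqrt{\frac{\rho/(4b)}{1-\rho/2}},\
\sqrt[4]{\frac{\rho/(4b)}{1-\rho/2}}\Bigg\},\qquad
\frac{\gamma_t^4}{\gamma_{t+1}^4}\le1+b\gamma_{t+1}^4 .
\]
Then for every $T\ge1$,
\begin{equation}\label{eq:lw}
\EE\sum_{t=0}^{T-1}\gamma_{t+1}\|\nabla f(\avg^t)\|^2
\le4{\sf D}+\frac{2L\sigma^2}{n}S_2
+\frac{432L_H^2(\sigma^4+4\varsigma^4)}{\rho^4}S_5
+\frac{32\varsigma_H^2(\sigma^2+\varsigma^2)}{\rho^2}S_3 .
\end{equation}
\end{theorem}

Two slips in the printed statement are corrected here. It omits the common
initial point, which both consensus lemmas of \cite{lw22} assume. It also has
$4\varsigma^2$ in place of $4\varsigma^4$, whereas the fourth moment lemma and
Corollary~2 of \cite{lw22}, as well as \cite{lw25}, have the fourth power.
Section~\ref{sec:ex} shows that the statement is false if either correction is
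left out.

The proof in \cite{lw22} ends with an additional factor $n$ in the coefficient
of $S_5$. We prove \eqref{eq:lw} as it is stated, without that factor.

\section{Main Results}
A linear example suggests the method. Take two agents on the real line with
$f_1(\theta)=\varsigma\theta$, $f_2(\theta)=-\varsigma\theta$ and
$W_{12}=W_{21}=\rho/2$, both starting at $0$. Their iterates are $-e_t$ and
$e_t$, where
\[
e_{t+1}=(1-\rho)e_t+\varsigma\gamma_{t+1}.
\]
A bound of the form $e_t=O(\varsigma\gamma_t/\rho)$ requires slowly varying
steps, since $e_t$ remembers the earlier ones. However, the map from the
sequence $(\gamma_t)$ to the sequence $(e_t)$ is a convolution, and its norm
on every $\ell_q$ is at most $\varsigma/\rho$. As \eqref{eq:lw} involves only
sums over time, a bound of this second kind suffices.

\subsection{Convergence of \DSGD: Accelerated Rate with General Step Sizes}
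The general problem behaves like the example, with the noise level added to
$\varsigma$ and with $\rho$ reduced by $L\gamma_{\max}$.

\begin{theorem}\label{thm:main}
Assume A\ref{a:graph}--A\ref{a:four}, let $\theta_1^0=\dots=\theta_n^0$, and
suppose that $\kappa:=\rho-L\gamma_{\max}>0$. Then for every $T\ge1$,
\begin{equation}\label{eq:main}
\EE\sum_{t=0}^{T-1}\gamma_{t+1}\|\nabla f(\avg^t)\|^2
\le2{\sf D}+\frac{L\sigma^2}{n}S_2
+\frac{L_H^2(\bar\sigma+\varsigma)^4}{2\kappa^4}S_5
+\frac{2\varsigma_H^2(\sigma+\varsigma)^2}{\kappa^2}S_3 .
\end{equation}
\end{theorem}

\noindent\emph{Proof of Theorem~\ref{thm:lw} from Theorem~\ref{thm:main}.}
The condition $\gamma_{\max}\le\rho/(9L)$ gives $\kappa\ge8\rho/9$. Since
$(x+y)^p\le2^{p-1}(x^p+y^p)$, $4(9/8)^4<7$ and $4(9/8)^2<6$, the right side of
\eqref{eq:main} is at most
\[
2{\sf D}+\frac{L\sigma^2}{n}S_2
+\frac{7L_H^2(\sigma^4+\varsigma^4)}{\rho^4}S_5
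+\frac{6\varsigma_H^2(\sigma^2+\varsigma^2)}{\rho^2}S_3 .
\]
Each term is at most its counterpart in \eqref{eq:lw}.\hfill$\square$

\medskip
For the constant step $1/\sqrt T$, dividing \eqref{eq:main} by $\sqrt T$ gives
the following rate.

\begin{corollary}
Assume A\ref{a:graph}--A\ref{a:four} with $\varsigma_H=0$ and a common initial
point. Let $T\ge\max\{1,4L^2/\rho^2\}$ and $\gamma_t=1/\sqrt T$, so that
$\kappa\ge\rho/2$. If ${\sf T}$ is uniform on $\{0,\dots,T-1\}$ and
independent of the samples, then
\[
\EE\|\nabla f(\avg^{\sf T})\|^2\le\frac{2{\sf D}+L\sigma^2/n}{\sqrt T}
+\frac{8L_H^2(\bar\sigma+\varsigma)^4}{\rho^4T^2}.
\]
\end{corollary}

The first term is the rate of centralized SGD with minibatch size $n$ and the
same step \cite{ghadimi}. For $L,\sigma>0$, it dominates the second as soon as
$T^{3/2}\ge8nL_H^2(\bar\sigma+\varsigma)^4/(\rho^4L\sigma^2)$. With the other
constants fixed, the transient time for this step size is therefore
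$O(n^{2/3}/\rho^{8/3})$. This implies the bound $O(n^{4/3}/\rho^{8/3})$ of
\cite{lw22} and agrees with the order announced in the abstract of
\cite{lw25}.

\section{Proof Outline}
This section derives Theorem~\ref{thm:main} from two lemmas, which are proved
in full in Appendices~\ref{app:descent} and~\ref{app:cons}. Let
$\Theta^t\in\RR^{n\times d}$ have rows $(\theta_i^t)^\top$. Define the
consensus error, the gradient bias and the gradient noise by
\[
e_t:=|P\Theta^t|
=\Big(\frac1n\sum_{i=1}^n\|\theta_i^t-\avg^t\|^2\Big)^{1/2},\qquad
\delta_t:=\frac1n\sum_{i=1}^n\nabla f_i(\theta_i^t)-\nabla f(\avg^t),
\]
and $\xi_i^t:=\nabla\ell(\theta_i^t;z_i^{t+1})-\nabla f_i(\theta_i^t)$. By
A\ref{a:smooth}, A\ref{a:four} and induction on $t$, the iterates have finite
fourth moments, so all expectations below are finite.

\medskip\noindent\emph{Proof of Theorem~\ref{thm:main}.}
The average $\avg^t$ performs SGD with bias $\delta_t$, which gives the usual
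inequality.

\begin{lemma}[Descent Lemma]\label{lem:descent}
Under A\ref{a:graph}--A\ref{a:var}, if $L\gamma_{t+1}\le1$, then
\begin{equation}\label{eq:descent}
\gamma_{t+1}\|\nabla f(\avg^t)\|^2
\le2\big(f(\avg^t)-\EE_tf(\avg^{t+1})\big)
+\frac{L\sigma^2}{n}\gamma_{t+1}^2+\gamma_{t+1}\|\delta_t\|^2 .
\end{equation}
\end{lemma}

To bound the bias we use the cancellation of Li and Wai. The vectors
$u_i:=\theta_i^t-\avg^t$ sum to zero, so
\[
\delta_t=\frac1n\sum_{i=1}^n\int_0^1
\big[\nabla^2f_i(\avg^t+su_i)-\nabla^2f(\avg^t)\big]u_i\,ds .
\]
By A\ref{a:hsmooth} and A\ref{a:hhet}, the bracket has norm at most
$sL_H\|u_i\|+\varsigma_H$. Since $\frac1n\sum_i\|u_i\|\le e_t$, it follows
that
\begin{equation}\label{eq:bias}
\|\delta_t\|^2\le\big(\tfrac12L_He_t^2+\varsigma_He_t\big)^2
\le\tfrac12L_H^2e_t^4+2\varsigma_H^2e_t^2 .
\end{equation}
One estimate handles both powers of $e_t$. Write $\sigma_2:=\sigma$ and
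$\sigma_4:=\bar\sigma$.

\begin{lemma}[Summed Consensus Error Bound]\label{lem:cons}
Under A\ref{a:graph}--A\ref{a:het} and A\ref{a:four}, if $e_0=0$ and
$\kappa>0$, then for $p\in\{2,4\}$,
\begin{equation}\label{eq:cons}
\sum_{t=0}^{T-1}\gamma_{t+1}\EE[e_t^p]
\le\Big(\frac{\sigma_p+\varsigma}{\kappa}\Big)^pS_{p+1}.
\end{equation}
\end{lemma}

Lemma~\ref{lem:descent} applies because $L\gamma_{\max}<\rho\le1$. Insert
\eqref{eq:bias} into \eqref{eq:descent}, take expectations and sum over $t<T$.
The values of $f$ telescope, and $f\ge f^\star$ gives
\begin{equation}\label{eq:sum}
\EE\sum_{t=0}^{T-1}\gamma_{t+1}\|\nabla f(\avg^t)\|^2
\le2{\sf D}+\frac{L\sigma^2}{n}S_2
+\frac{L_H^2}{2}\sum_{t=0}^{T-1}\gamma_{t+1}\EE[e_t^4]
+2\varsigma_H^2\sum_{t=0}^{T-1}\gamma_{t+1}\EE[e_t^2].
\end{equation}
Applying \eqref{eq:cons} to the last two sums yields
\eqref{eq:main}.\hfill$\square$

\section{Two Examples}\label{sec:ex}
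The examples in this section justify the two corrections made in
Theorem~\ref{thm:lw}. They play no part in the proof.

Let $n=2$, $d=1$ and $W=\one\one^\top/2$, so that $\rho=1$. The function
$h(\theta):=\theta^2+\theta-\sin\theta$ has $1\le h''\le3$, and its only
stationary point is its minimizer $0$. For $c\ge1$ and $a\in\{0,1\}$, give the
agents exact gradients of
\[
f_1(\theta)=c\,(h(\theta)+a\theta),\qquad f_2(\theta)=c\,(h(\theta)-a\theta).
\]
Then A\ref{a:graph}--A\ref{a:four} hold with $L=3c$, $L_H=c$, $\varsigma=ca$
and $\sigma=\bar\sigma=\varsigma_H=0$. The constant step $\gamma_t=\eta/c$
with $\eta=1/27$ meets the conditions of Theorem~\ref{thm:lw} with $b=1$. If
$(\theta_1^t,\theta_2^t)=(-x,x)$, then \eqref{eq:dsgd} gives
$\avg^{t+1}=-\eta(1-\cos x)$.

\emph{Initial points.} Take $a=0$, $T=2$ and start at $(-1,1)$. Then
${\sf D}=0$ and the right side of \eqref{eq:lw} vanishes. The left side is
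positive because $\avg^1\ne0$. Unequal initial points thus require an extra
term, which Appendix~\ref{app:init} supplies.

\emph{The power of $\varsigma$.} Take $a=1$, $T=3$ and start at $(0,0)$. The
next iterate is $(-\eta,\eta)$, so the average at time $2$ is
$y:=-\eta(1-\cos\eta)\ne0$. The left side of \eqref{eq:lw} equals
$c\eta\,h'(y)^2$. With $4\varsigma^2$ in place of $4\varsigma^4$, the right
side would equal $5184\eta^5/c$, which is smaller for large $c$.

\section{Conclusions}
The accelerated rate of \DSGD\ follows from the descent inequality, the
Hessian cancellation of Li and Wai, and one linear inequality for the
consensus error. Taking norms of that inequality, and raising to a power only
at the end, removes the moment expansions and the slow variation condition.
The consensus bound does not use the zero mean of the noise, and we make no
claim that the dependence of the noise terms on $\rho$ is optimal.

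\appendix

\section{Proof of Lemma~\ref{lem:descent}}\label{app:descent}
Write $\gamma=\gamma_{t+1}$ and $g=\nabla f(\avg^t)$. Averaging
\eqref{eq:dsgd} gives
$\avg^{t+1}=\avg^t-\gamma(g+\delta_t+\frac1n\sum_i\xi_i^t)$. Given the past,
the $\xi_i^t$ are independent and centered, so their average has mean zero and
second moment at most $\sigma^2/n$. Since $f$ is $L$-smooth,
\[
\EE_tf(\avg^{t+1})\le f(\avg^t)-\gamma\langle g,g+\delta_t\rangle
+\frac{L\gamma^2}{2}\Big(\|g+\delta_t\|^2+\frac{\sigma^2}{n}\Big).
\]
Use $L\gamma^2\le\gamma$ on the term $\|g+\delta_t\|^2$. The identity
$\|g+\delta_t\|^2-2\langle g,g+\delta_t\rangle=\|\delta_t\|^2-\|g\|^2$ then
gives \eqref{eq:descent}.\hfill$\square$

\section{Proof of Lemma~\ref{lem:cons}}\label{app:cons}
\emph{Norm over the agents.} Let $V^t\in\RR^{n\times d}$ have as its $i$th row
the vector
\[
\nabla\ell(\theta_i^t;z_i^{t+1})-\nabla f(\avg^t)
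=\big[\nabla f_i(\theta_i^t)-\nabla f_i(\avg^t)\big]
+\big[\nabla f_i(\avg^t)-\nabla f(\avg^t)\big]+\xi_i^t .
\]
By A\ref{a:smooth} and A\ref{a:het}, we have $|V^t|\le Le_t+\varsigma+\nu_t$,
where $\nu_t:=(\frac1n\sum_i\|\xi_i^t\|^2)^{1/2}$. Now $PW=PWP$, and $P$
annihilates matrices with equal rows. Hence \eqref{eq:dsgd} gives
$P\Theta^{t+1}=(PWP)P\Theta^t-\gamma_{t+1}PV^t$. By A\ref{a:graph} and
$\|P\|\le1$,
\[
e_{t+1}\le(1-\rho)e_t+\gamma_{t+1}|V^t|
\le(1-\kappa)e_t+\gamma_{t+1}(\nu_t+\varsigma).
\]

\emph{Norm over the randomness.} Jensen's inequality, with A\ref{a:var} or
A\ref{a:four}, gives
$\EE[\nu_t^p]\le\frac1n\sum_i\EE\|\xi_i^t\|^p\le\sigma_p^p$. By the triangle
inequality in $L^p$, the numbers $r_t:=(\EE[e_t^p])^{1/p}$ satisfy
\begin{equation}\label{eq:rec}
r_{t+1}\le(1-\kappa)r_t+(\sigma_p+\varsigma)\gamma_{t+1}.
\end{equation}

\emph{Norm over time.} Let $r=(r_0,\dots,r_{T-1})$ and
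$\gamma=(\gamma_1,\dots,\gamma_T)$. Since $r_0=0$, \eqref{eq:rec} and the
triangle inequality in $\ell_{p+1}$ give
\[
\|r\|_{p+1}\le\|(r_1,\dots,r_T)\|_{p+1}
\le(1-\kappa)\|r\|_{p+1}+(\sigma_p+\varsigma)\|\gamma\|_{p+1}.
\]
Thus $\|r\|_{p+1}\le(\sigma_p+\varsigma)\|\gamma\|_{p+1}/\kappa$, and
H\"older's inequality finishes the proof:
\[
\sum_{t=0}^{T-1}\gamma_{t+1}r_t^p\le\|\gamma\|_{p+1}\|r\|_{p+1}^p
\le\Big(\frac{\sigma_p+\varsigma}{\kappa}\Big)^pS_{p+1}.
\tag*{$\square$}
\]

\section{Unequal Initial Points}\label{app:init}
This appendix is not needed for Theorems~\ref{thm:lw} and~\ref{thm:main}. It
extends the argument to the setting of \cite{lw25}.

Neither \eqref{eq:sum} nor \eqref{eq:rec} uses $e_0=0$. For general $e_0$,
\eqref{eq:rec} gives $r_t\le w_t+(1-\kappa)^te_0$, where $w_0=0$ and $(w_t)$
satisfies \eqref{eq:rec} with equality. The last step of
Appendix~\ref{app:cons} applies to $(w_t)$. By convexity,
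$(x+y)^p\le3^{p-1}x^p+(3/2)^{p-1}y^p$ for $x,y\ge0$. Together with
$\sum_{t\ge0}(1-\kappa)^{pt}\le1/\kappa$, this yields
\[
\sum_{t=0}^{T-1}\gamma_{t+1}\EE[e_t^p]
\le3^{p-1}\Big(\frac{\sigma_p+\varsigma}{\kappa}\Big)^pS_{p+1}
+\Big(\frac32\Big)^{p-1}\frac{\gamma_{\max}e_0^p}{\kappa}.
\]
If $\gamma_{\max}\le\rho/(9L)$, then $\kappa\ge8\rho/9$, and \eqref{eq:sum}
gives
\begin{align*}
\EE\sum_{t=0}^{T-1}\gamma_{t+1}\|\nabla f(\avg^t)\|^2
&\le2{\sf D}+\frac{L\sigma^2}{n}S_2
+\frac{173L_H^2(\bar\sigma^4+\varsigma^4)}{\rho^4}S_5
+\frac{16\varsigma_H^2(\sigma^2+\varsigma^2)}{\rho^2}S_3\\
&\quad+\frac{\gamma_{\max}}{\rho}
\big(4\varsigma_H^2e_0^2+2L_H^2e_0^4\big).
\end{align*}
When $\gamma_1=\gamma_{\max}$, as for any non-increasing step sizes, this
implies the bound of \cite[Theorem 1]{lw25} term by term, without the factor
$n^{1/4}$ in its step size condition.

\end{document}
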